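# Early stopping and the price of adaptation in regression with limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much independence the errors must have for a data-driven method to match an optimally stopped kernel gradient descent. We construct Gaussian errors, any three of which are independent, under which adaptation fails for every estimator. For a finite-rank kernel with small leverages, least squares cannot be improved at any point, so the Stein effect disappears. For Sobolev-type kernels, every oracle inequality has a remainder of order $n^{-1/2}$. This is the remainder of the classical minimum discrepancy principle, which is therefore optimal among all estimators. If the error is measured in probability, adaptation costs exactly a factor $\log n$ in the noise variance, and polynomial smoothing of the residuals at the critical exponent attains this cost. With four-wise independent errors, smoothing below the critical exponent attains the minimax rates. Finally, when only the covariance of the errors is bounded, smoothed discrepancy rules match every estimator up to a numeric constant, for any bounded kernel and any norm.

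**MSC subject classifications:** Primary 62G05; secondary 62G08, 62C20.

**Keywords:** Nonparametric regression, reproducing kernels, early stopping, discrepancy principle, adaptation, limited independence.

## 1. Introduction

An *early stopping rule* regularizes an iterative algorithm by interrupting it before it fits the noise. For gradient descent in a reproducing kernel Hilbert space (RKHS), a stopping time computed from the design and from the norm of the regression function is minimax-optimal [22]. The resulting estimator is linear, so its risk depends on the errors only through their covariance. In practice, the norm and the smoothness are unknown, and the stopping time has to be found from the responses.

The *minimum discrepancy principle* stops when the empirical risk reaches the noise level $\sigma^2$. Its oracle inequalities carry a remainder $\sigma^2/\sqrt n$ [5, 6, 10, 13], which exceeds the minimax risk over smooth classes. Blanchard et al. [6] showed that residual-based stopping of the truncated SVD cannot avoid this term. *Smoothing* the residuals can reduce it [7, 10, 20, 23]. In particular, Averyanov and Celisse [2] weight the residuals by a power $\alpha$ of the Gram matrix and obtain minimax rates over RKHS balls of unknown radius. Since adaptation in quadratic loss is known to be free [11, 17], the term $n^{-1/2}$ appears to be a defect of one particular rule.

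These results assume mutually independent errors, which is far more than the oracle needs. Gaussianity can be replaced by moment conditions [3], and correlated errors are known to mislead data-driven tuning [21]. To our knowledge, it was not known whether adaptation is possible for errors that are uncorrelated, or even pairwise independent and Gaussian.

**Contribution.** We show that it is not, we determine the exact price, and we prove that discrepancy rules attain it. For eigenvalues of order $i^{-\beta}$, the results are as follows. The third column gives the factor by which $\sigma^2$ is inflated in rates faster than $n^{-1/2}$.

| Errors | Best remainder in an oracle inequality | Price in probability | Smoothing exponent |
|---|---|---|---|
| Uncorrelated | $\asymp\sigma^2$ | $\asymp\log n$ | $\alpha=1/\beta$ in probability |
| Gaussian, 2- or 3-wise independent | $\asymp\sigma^2/\sqrt n$ | $\asymp\log n$ | $\alpha=0$ in expectation, $\alpha=1/\beta$ in probability |
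| Gaussian, 4-wise independent | $\lesssim\sigma^2\log n/n$ | $O(1)$ | $1/(2\beta)<\alpha<1/\beta$ |

The lower bounds are the main contribution. They apply to all estimators, including cross-validation, unbiased risk estimation and Lepski's method. The failure is not confined to rare events. Under suitable three-wise independent errors, any estimator that adapts under i.i.d. errors is suboptimal by a power of $n$ with probability tending to one. For finite-rank kernels, we obtain the exact constant, in the form of a Gauss–Markov theorem that assumes neither linearity nor unbiasedness. All these bounds come from one construction, which hides a random signal inside three-wise independent Gaussian errors.

**Outline of the paper.** Section 2 introduces the model. Section 3 presents the construction (Theorem 3.2) and its consequences for finite-rank kernels (Theorem 3.4) and infinite-rank kernels (Theorem 3.5). Section 4 treats polynomial smoothing. It covers four-wise independence (Theorem 4.1), the price in probability (Corollary 4.4), and arbitrary kernels and norms (Theorem 4.5). Section 5 lists open questions. The longer proofs are in the appendices.

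## 2. Nonparametric regression with limited independence

### 2.1. Probabilistic model and notation

We observe
$$y_i=f^*(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
with a fixed design and a known $\sigma>0$. In vector form, $Y=F^*+\sigma\varepsilon$. Except in Section 4.4, the loss is $\|\widehat f-f^*\|_n^2=n^{-1}\sum_i(\widehat f(x_i)-f^*(x_i))^2$. Estimators may be randomized. We consider two kinds of laws for $\varepsilon$:

- $\mathcal U$ is the set of laws with $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon\varepsilon^\top\preceq I_n$.
- $\mathcal I_q$ is the set of laws under which any $q$ of the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables.

Thus $\mathcal I_4\subset\mathcal I_3\subset\mathcal I_2\subset\mathcal U$. By "i.i.d. errors" we mean $\varepsilon\sim\mathcal N(0,I_n)$, a law that belongs to all these sets.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Products of vectors are coordinatewise. The constants $c,C$ and those in $\lesssim$ and $\asymp$ do not depend on $n$, $f^*$ or the law of $\varepsilon$.

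### 2.2. Statistical model and assumptions

Let $\mathcal H$ be the RKHS of a kernel $\mathbb K$. The matrix $K_n=\{\mathbb K(x_i,x_j)/n\}$ has eigenvalues $\widehat\mu_1\ge\dots\ge\widehat\mu_n$ and orthonormal eigenvectors $\widehat u_i$. Let $\Pi_{\le k}$ be the projection onto the span of $\widehat u_1,\dots,\widehat u_k$. For an orthogonal projection $\Pi$, the sum of squared leverages is
$$\mathcal L(\Pi)=\sum_{i=1}^n\Pi_{ii}^2 .$$

**Assumption 1.** $\sup_x\mathbb K(x,x)\le1$.

This assumption is in force throughout. It gives $\operatorname{tr}K_n\le1$. Since $\Pi_{\le k}\preceq K_n/\widehat\mu_k$, it also gives
$$\mathcal L(\Pi_{\le k})\le k/(n\widehat\mu_k).\tag{1}$$
The next assumption is used only to compute rates.

**Assumption 2.** For some $\beta>1$ and all $k\le n$, one has $\widehat\mu_k\asymp k^{-\beta}$ and $\mathcal L(\Pi_{\le k})\lesssim k^2/n$.

**Example.** Take $\mathbb K(x,x')=\min\{x,x'\}$ and $x_i=i/n$, as in the experiments of [2]. Then
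$$\widehat\mu_k=\Big(2n\sin\frac{(2k-1)\pi}{4n+2}\Big)^{-2},\qquad (\widehat u_k)_i=\frac{2}{\sqrt{2n+1}}\sin\frac{(2k-1)i\pi}{2n+1},$$
so Assumption 2 holds with $\beta=2$.

Under Assumption 2, $K_n$ is invertible, so every vector of $\mathbb R^n$ is the vector of values of a function in $\mathcal H$. We use the smoothness classes
$$\mathbb F(s,R)=\Big\{f^*:\ \frac1n\sum_i\widehat\mu_i^{-s}\langle\widehat u_i,F^*\rangle^2\le R^2\Big\}.$$
The case $s=1$ corresponds to the ball of radius $R$ in $\mathcal H$.

### 2.3. Gradient descent

Put $g_i=\langle\widehat u_i,F^*\rangle/\sigma$, $\xi_i=\langle\widehat u_i,\varepsilon\rangle$ and $Z=g+\xi$. Gradient descent starts at $0$ with step-size $\eta\le1/2$. The time $t\geq 0$ is $\eta$ times the number of iterations, and it is treated as continuous, as in [2]. The iterate $f^t$ satisfies
$$\|f^t-f^*\|_n^2=\frac{\sigma^2}{n}|\gamma(t)Z-g|^2,\qquad\gamma_i(t)=1-e_i(t),\qquad e_i(t)=(1-\eta\widehat\mu_i)^{t/\eta}.$$
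Note that $e^{-2t\widehat\mu_i}\le e_i(t)\le e^{-t\widehat\mu_i}$ and $e_i(t)=e_i(t/2)^2$.

### 2.4. Key quantities

Let $b(t)=|e(t)g|^2$. The squared bias, the variance and the oracle risk are
$$B^2(t)=\frac{\sigma^2}{n}b(t),\qquad V(t)=\frac{\sigma^2}{n}\sum_i\gamma_i(t)^2,\qquad\mathcal O(f^*)=\inf_{t\ge0}\{B^2(t)+V(t)\}.$$
The risk of $f^t$ equals $B^2(t)+V(t)$ on $\mathcal I_2$, and it is at most this value on $\mathcal U$.

Under Assumption 2, $\gamma_i(k^\beta)\asymp\min\{1,(k/i)^\beta\}$. Hence, for $t=k^\beta$, $1\le k\le n$ and $0\le\alpha\beta<1$,
$$\sum_i\widehat\mu_i^\alpha\gamma_i(t)\asymp\sum_i\widehat\mu_i^\alpha\gamma_i(t)^2\asymp k^{1-\alpha\beta}.\tag{2}$$
It follows that $V(t)\lesssim\sigma^2t^{1/\beta}/n$ for $t\ge1$, and that $\sum_i\gamma_i(t)\lesssim1+\sum_i\gamma_i(t)^2$ for all $t$. On $\mathbb F(s,R)$, one has $B^2(t)\lesssim R^2t^{-s}$. So when $s$ is known, a deterministic time attains the usual minimax rate $n^{-\beta s/(\beta s+1)}$ under every law in $\mathcal U$.

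For $\alpha\in[0,1]$, let $|z|_\alpha^2=\sum_i\widehat\mu_i^\alpha z_i^2$, with $0^0=1$. The smoothed empirical risk, in units of $\sigma^2/n$, and the associated rule are
$$Q_\alpha(t)=|e(t)Z|_\alpha^2,\qquad\kappa_\alpha=\sum_i\widehat\mu_i^\alpha,\qquad\tau_\alpha=\inf\{t\ge0:\ Q_\alpha(t)\le\kappa_\alpha\}.$$
Here $\tau_0$ is the classical minimum discrepancy principle, and $\tau_\alpha$ is the smoothed rule of [2]. We use an inequality from [5] and [2]: for every $t$,
$$|\gamma(\tau_\alpha)Z-\gamma(t)Z|_\alpha^2\le|Q_\alpha(t)-Q_\alpha(\tau_\alpha)|\le|Q_\alpha(t)-\kappa_\alpha|.\tag{3}$$
The first step follows from $(x-y)^2\le|x^2-y^2|$ for $x,y\geq0$ and the monotonicity of each $e_i$. The second holds because $Q_\alpha(\tau_\alpha)$ lies between $Q_\alpha(t)$ and $\kappa_\alpha$, even if $\tau_\alpha\in\{0,\infty\}$.

## 3. Minimum discrepancy principle and three-wise independent errors

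We first observe that the classical rule needs only pairwise independence. The proof adapts that of [2, Theorem 3.1].

**Theorem 3.1.** *For every $f^*$ and every law in $\mathcal I_2$,*
$$\mathbb E\|f^{\tau_0}-f^*\|_n^2\le6\inf_{t\ge0}\Big\{B^2(t)+\frac{\sigma^2}{n}\sum_i\gamma_i(t)\Big\}+\frac{5\sigma^2}{\sqrt n}.$$
*Under Assumption 2, the right-hand side is $\lesssim\mathcal O(f^*)+\sigma^2/\sqrt n$.*

*Proof.* Fix $t$. Since $|\xi|=|\varepsilon|$,
$$Q_0(t)-n=b(t)+2\langle e(t)^2g,\xi\rangle+(|\varepsilon|^2-n)-\sum_i(1-e_i(t)^2)\xi_i^2 .$$
The $\varepsilon_i^2$ are pairwise independent, so $|\varepsilon|^2$ has variance $2n$. Therefore
$$\mathbb E|Q_0(t)-n|\le b(t)+2\sqrt{b(t)}+\sqrt{2n}+2\sum_i\gamma_i(t).$$
By (3), $|\gamma(\tau_0)Z-g|^2\le2|\gamma(t)Z-g|^2+2|Q_0(t)-n|$. Take expectations and use $2\sqrt b\le b+1$ and $\gamma_i^2\le\gamma_i$. ∎

### 3.1. Errors that imitate a signal

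Let $\Pi_1,\dots,\Pi_J$ be projections onto mutually orthogonal subspaces of $\mathbb R^n$. Let $\Pi=\sum_j\Pi_j$ and $\ell\ge1$. Define
$$\nu_j=\mathcal N(0,I_n+\ell\,\Pi_j).$$
This is the law of i.i.d. errors plus an independent signal $\theta\sim\mathcal N(0,\ell\,\Pi_j)$. The mixture
$$\frac1{J+\ell}\Big(\sum_{j}\nu_j+\ell\,\mathcal N(0,I_n-\Pi)\Big)\tag{4}$$
has covariance $I_n$, so uncorrelated errors can imitate such signals. Our main theorem says that three-wise independent Gaussian errors can do the same, with asymptotically the same weights.

**Theorem 3.2.** *There is a numeric constant $c_0>0$ with the following property. If $0<\zeta<1$ and $\ell^2\mathcal L(\Pi)\le c_0\zeta^5$, then there is a law $P\in\mathcal I_3$ such that, for every measurable $\varphi:\mathbb R^n\to[0,1]$,*
$$\int\varphi\,dP\ \ge\ \frac1{J+(1+\zeta)\ell}\sum_{j=1}^J\Big(\int\varphi\,d\nu_j-\zeta\Big).\tag{5}$$

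The proof is in Appendix A. It keeps the absolute values of the errors i.i.d. and acts only on their signs. A weak, spread-out signal barely changes the law of the absolute values, so the signs alone can carry it. The correlations that this creates are then cancelled exactly.

**Lemma 3.3.** *Let $P$ satisfy (5). Put $k_j=\operatorname{rk}\Pi_j$ and $k=\min_jk_j$, and fix $F\in\mathbb R^n$. Suppose that, under i.i.d. errors,*
$$\mathbb P\Big(\|\widehat f-f^*\|_n^2\ge\frac{\sigma^2\ell k_j}{8n}\Big)\le p$$
*whenever $j\le J$ and $F^*=F+\sigma\theta$, with $\Pi_j\theta=\theta$ and $|\theta|^2\le2\ell k_j$. Then, for $\varepsilon\sim P$ and $F^*=F$,*
$$\mathbb P\Big(\|\widehat f-f^*\|_n^2\ge\frac{\sigma^2\ell k}{8n}\Big)\ge\frac{J\,(1-p-\zeta-8/k)}{J+(1+\zeta)\ell}.$$

*Proof.* Let $\widehat F$ be the vector of fitted values. If $F^*=F$ and $\varepsilon\sim\nu_j$, the data are distributed as in the i.i.d. model with the random mean $F+\sigma\theta$. By Chebyshev's inequality, $\ell k_j/2\le|\theta|^2\le2\ell k_j$ with probability at least $1-8/k_j$. So, with probability at least $1-p-8/k$,
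$$|\widehat F-F|\ge\sigma\sqrt{\ell k_j/2}-\sigma\sqrt{\ell k_j/8}\ge\sigma\sqrt{\ell k/8}.$$
Apply (5) to the conditional probability of $\{|\widehat F-F|^2\ge\sigma^2\ell k/8\}$ given $\varepsilon$. ∎

### 3.2. Finite-rank kernels

Let $K_n$ have rank $r=r_n\ge1$. Least squares has risk $\sigma^2r/n$ at every $f^*\in\mathcal H$, under every law in $\mathcal I_2$. With i.i.d. errors and $r\ge3$, the James–Stein estimator [14] is never worse, and its risk at $f^*=0$ is $2\sigma^2/n$. No such gain survives under three-wise independence.

**Theorem 3.4.** *Consider kernels and designs with $\mathcal L(\Pi_{\le r})\to0$ as $n\to\infty$. There are laws $P_n\in\mathcal I_3$ with the following property. If $\sup_{f^*\in\mathcal H}\mathbb E\|\widehat f-f^*\|_n^2=O(\sigma^2r/n)$ under i.i.d. errors, then under $P_n$,*
$$\inf_{f^*\in\mathcal H}\mathbb E\|\widehat f-f^*\|_n^2\ \ge\ (1-o(1))\frac{\sigma^2r}{n}.$$

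*Proof.* Choose $\ell\to\infty$ and $\zeta\to0$ slowly enough for Theorem 3.2 to apply with $J=1$ and $\Pi_1=\Pi_{\le r}$. Let $A\sigma^2r/n$ bound the risk under i.i.d. errors. Fix $f^*\in\mathcal H$ and $M\ge1$, and put $X=|\widehat F-F^*|/(\sigma\sqrt{\ell r})$.

Under $\nu_1$, the data follow the i.i.d. model with mean $F^*+\sigma\theta$, which lies in the range of $K_n$. Hence $\mathbb E\big|X-|\theta|/\sqrt{\ell r}\big|\le\sqrt{A/\ell}$. The variable $|\theta|^2/(\ell r)$ has mean $1$ and second moment at most $3$. The map $x\mapsto\min\{x^2,M\}$ is $2\sqrt M$-Lipschitz. So, under $\nu_1$,
$$\mathbb E\min\{X^2,M\}\ge1-3/M-2\sqrt{MA/\ell}.$$
Apply (5) to $\varphi=\mathbb E[\min\{X^2,M\}\mid\varepsilon]/M$. Under $P_n$, this gives
$$\mathbb E\|\widehat f-f^*\|_n^2\ge\frac{\sigma^2r}{n}\cdot\frac{\ell}{1+(1+\zeta)\ell}\Big(1-\frac3M-2\sqrt{\frac{MA}{\ell}}-M\zeta\Big).$$
Let $n\to\infty$, and then $M\to\infty$. ∎

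The bound holds at *every* regression function. By (1), the condition is met whenever $r/(n\widehat\mu_r)\to0$. If all leverages are $O(r/n)$, it amounts to $r=o(\sqrt n)$, and this range is sharp. Indeed, for $r/\sqrt n\to\infty$, Theorem 3.1 shows that $f^{\tau_0}$ has risk $O(\sigma^2r/n)$ on $\mathcal H$ and risk $o(\sigma^2r/n)$ at zero, under every law in $\mathcal I_2$.

### 3.3. Infinite-rank kernels

**Theorem 3.5.** *Let Assumption 2 hold, and let $A\ge1$ satisfy $A\log(2A)\le c\sqrt n$. Suppose that an estimator satisfies*
$$\mathbb E\|\widehat f-f^*\|_n^2\le A\,\mathcal O(f^*)+\varrho\tag{6}$$
*for all $f^*\in\mathcal H$ and all laws in $\mathcal I_3$. Then*
$$\varrho\ \ge\ \frac{c}{A\log(2A)}\cdot\frac{\sigma^2}{\sqrt n}.$$
*If (6) holds for all laws in $\mathcal U$ and $n\ge64$, then $\varrho\ge\sigma^2/48$, whatever $A$ is.*

*Proof.* Take $J=1$, $\zeta=1/8$, $\ell=C_1A\log(2A)$ and $\Pi_1=\Pi_{\le k}$, with $k=\lfloor c_1\sqrt n/\ell\rfloor$. For $c_1$ small, Theorem 3.2 applies. For $c$ small, $k\ge64$. It suffices to prove $\varrho\ge\sigma^2k/(48n)$, so we may assume $\varrho\le\sigma^2k/n$.

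Let $F^*=\sigma\theta$, with $\Pi_1\theta=\theta$ and $|\theta|^2\le2\ell k$. At $t=\log(e\ell)/\widehat\mu_k$, we have $b(t)\le k$ and $V(t)\lesssim\sigma^2k\log(e\ell)/n$. By (6), the risk at $f^*$ is at most $CA\log(e\ell)\sigma^2k/n$. This is below $\sigma^2\ell k/(32n)$ if $C_1$ is large.

By Markov's inequality, Lemma 3.3 applies with $F=0$ and $p=1/4$. So the risk at $f^*=0$ under $P$ is at least
$$\frac{\sigma^2\ell k}{8n}\cdot\frac1{6\ell}=\frac{\sigma^2k}{48n}.$$
Since $\mathcal O(0)=0$, the first claim follows. For $\mathcal U$, repeat the argument with $k=n$ and the law (4). ∎

By Theorems 3.1 and 3.5, **the remainder of the classical minimum discrepancy principle is optimal among all estimators on $\mathcal I_2$ and $\mathcal I_3$**. A logarithmic leading factor $A$ does not change the exponent.

*Remark.* Knowing the law of the errors does not help. The proof uses only $P$ and $\mathcal N(0,I_n)$, and their average belongs to $\mathcal I_3$. So the theorem holds, with other constants, when (6) is required for this single law.

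## 4. Polynomial smoothing

### 4.1. Polynomial smoothing with four-wise independent errors

One more degree of independence removes the obstruction, and the rule of [2] exploits it. The range of $\alpha$ below contains the value $1/(\beta+1)$ recommended there.

**Theorem 4.1.** *Let Assumption 2 hold, and let $1/(2\beta)<\alpha<1/\beta$. For every $f^*$ and every law in $\mathcal I_4$,*
$$\mathbb E\|f^{\tau_\alpha}-f^*\|_n^2\lesssim\mathcal O(f^*)+\frac{\sigma^2\log(2n)}{n}.$$

The proof is in Appendix B. In particular, $\tau_\alpha$ attains the minimax rate over every class $\mathbb F(s,R)$.

### 4.2. Related work

Theorem 4.1 is a gradient descent counterpart of Stankewitz's oracle inequality for the truncated SVD [23]. He also found that the rates deteriorate from the critical exponent onwards, which is $\alpha=1/\beta$ in our notation. Blanchard and Mathé [7] met a similar loss when they smoothed the residuals enough for the deterministic theory [12] to apply. The next subsection shows that, on $\mathcal I_3$, no estimator avoids the loss at the critical exponent.

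The logarithmic price resembles the one found by Lepski [19] for estimation at a point, and Lemma 3.3 plays the role of a constrained risk inequality [9]. The origin of the logarithm is different. Here it counts the frequency bands in which the errors may hide a signal.

Limited independence is known to be too weak for the central limit theorem [8, 15]. Four-wise independence is known to suffice for estimating squared norms [1]. See [4] for a general study of what such laws can imitate. The final correction in the proof of Theorem 3.2 uses Krivine's inversion of the arcsine formula [18].

### 4.3. Optimality result in probability

For $\alpha\in(0,1]$ and $\delta\in(0,1)$, enlarge the threshold and define
$$\overline\tau_\alpha=\inf\{t\ge0:\ Q_\alpha(t)\le4\kappa_\alpha/\delta\}.$$
The following bound is the deterministic argument of [7, 12], written as an oracle inequality.

**Theorem 4.2.** *For every $f^*$ and every law in $\mathcal U$, with probability at least $1-\delta$,*
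$$\|f^{\overline\tau_\alpha}-f^*\|_n^2\le114\inf_{t>0}\Big\{B^2(t)+\frac{\sigma^2\kappa_\alpha t^\alpha}{n\delta}\Big\}.$$

Under Assumption 2, $\kappa_{1/\beta}\asymp\log n$. So $\overline\tau_{1/\beta}$ behaves like the oracle with $\sigma^2$ multiplied by $\delta^{-1}\log n$.

To state the matching lower bound, fix $\sigma$, $R$ and $1/\beta<s_0<s_1$. Constants may now depend on these values. Write $\psi_s(x)=x^{\beta s/(\beta s+1)}$ and consider the property
$$\mathbb P\Big(\|\widehat f-f^*\|_n^2\ge\psi_s(\Lambda_n/n)\Big)\le p_n\quad\text{for all }s\in[s_0,s_1],\ f^*\in\mathbb F(s,R).\tag{7}$$

**Theorem 4.3.** *Let Assumption 2 hold, and let $1\le\Lambda_n\le\log^2n$. There are laws $P_n\in\mathcal I_3$ with the following property. If an estimator satisfies (7) under i.i.d. errors, then under $P_n$, for every $f^*\in\mathbb F(s_1,R/2)$,*
$$\mathbb P\Big(\|\widehat f-f^*\|_n^2\ge\psi_{s_1}(\Lambda_n/n)\Big)\ \ge\ \frac{1-p_n-o(1)}{1+C\Lambda_n/\log n}.$$

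Both theorems are proved in Appendix C.

Consider an estimator that attains the minimax rates in expectation under i.i.d. errors, uniformly in $s\in[s_0,s_1]$. It satisfies (7) with $\Lambda_n=\sqrt{\log n}$ and $p_n\to0$. Under $P_n$, its loss therefore exceeds $n^{-\beta s_1/(\beta s_1+1)}$ with probability tending to one, even at $f^*=0$. If the estimator adapts to all smoothness levels, we may take $s_1$ close to $1/\beta$. The exponent is then arbitrarily close to $1/2$.

**Corollary 4.4.** *Let Assumption 2 hold, and fix $\delta\in(0,1/4]$. For a set of laws, let $\Lambda_n^*$ be the infimum of the $\Lambda_n\ge1$ for which some estimator satisfies (7) with $p_n=\delta$ under all laws in the set. For large $n$,*
$$\Lambda_n^*\asymp\frac{\log n}{\delta}\quad\text{on each of }\ \mathcal U,\ \mathcal I_2,\ \mathcal I_3,$$
*with constants independent of $\delta$, and $\overline\tau_{1/\beta}$ attains this order. On $\mathcal I_4$, $\Lambda_n^*=O(1)$.*

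*Proof.* Theorem 4.2 and $B^2(t)\lesssim R^2t^{-s}$ bound the loss of $\overline\tau_{1/\beta}$ by $C\psi_s(\log n/(n\delta))$. This gives the upper bound on $\mathcal U$. For the lower bound on $\mathcal I_3$, we may assume $\Lambda_n\le\log^2n$. Theorem 4.3 at $f^*=0$ gives $1+C\Lambda_n/\log n\ge(3/4-o(1))/\delta$, so $\Lambda_n\gtrsim\delta^{-1}\log n$. The last claim follows from Theorem 4.1 and Markov's inequality. ∎

### 4.4. Arbitrary kernels and norms

On $\mathcal U$, the optimality of smoothing needs neither Assumption 2 nor the empirical norm. Let $\|\cdot\|$ be any seminorm on $\mathcal H$, such as an out-of-sample $L_2$-norm or the uniform norm. Let $Sf=(f(x_i))_{i\le n}$, and let $S^*$ be the adjoint of $S$ for the Euclidean inner product.

For a positive semidefinite matrix $W$ with $\operatorname{tr}W=1$, put $|z|_W^2=z^\top Wz$. Run gradient descent on the smoothed empirical risk, and stop it by the discrepancy principle:
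$$f_W^0=0,\qquad f_W^{m+1}=f_W^m+\frac1{2n}S^*W(Y-Sf_W^m),$$
$$\tau_W=\min\{m\ge0:\ |Y-Sf_W^m|_W^2\le4\sigma^2/\delta\}.$$

**Theorem 4.5.** *Let $0<\delta<1/2$, and let $\rho$ be non-decreasing on $[0,\infty)$. Suppose that some estimator satisfies*
$$\mathbb P\big(\|\widehat f-f^*\|>\rho(\|f^*\|_{\mathcal H})\big)\le\delta$$
*for all $f^*\in\mathcal H$ and all laws in $\mathcal U$. Then there is a single matrix $W$ such that, for all such $f^*$ and laws, with probability at least $1-\delta$,*
$$\|f_W^{\tau_W}-f^*\|\le9\,\rho(\|f^*\|_{\mathcal H})\qquad\text{and}\qquad\tau_W\le n\delta\|f^*\|_{\mathcal H}^2/\sigma^2 .$$

Thus, on $\mathcal U$, any way of adapting to the unknown RKHS-norm can be reproduced by smoothing the residuals. The proof, in Appendix D, combines the duality behind multivariate Chebyshev inequalities [24] with the monotonicity of Landweber iterations [12]. Designing the norm of the residual is also the idea of polyhedral estimates [16], where the signal set is known.

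## 5. Conclusion

The oracle stopping time needs only the second moments of the errors, whereas adaptation at rates faster than $n^{-1/2}$ fails even for three-wise independent Gaussian errors. This gives each regime of polynomial smoothing a precise role. No smoothing is optimal in expectation under pairwise independence. Critical smoothing is optimal in probability under a covariance bound. Subcritical smoothing adapts without loss in the rate under four-wise independence.

Several questions remain. Our laws are worst-case constructions that depend on the design, and we do not claim that common time series models behave like them. The lower bounds concern the empirical norm, and stronger norms may require more than four-wise independence. We do not know whether the logarithm in Theorem 4.1 is necessary. Finally, Theorem 4.5 proves that $W$ exists but does not compute it.

## Appendix A. Proof of Theorem 3.2

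Call a random vector $s$ *symmetric* if $-s$ has the same law. For a matrix $T$, let $T^\circ$ be $T$ with its diagonal set to zero. Then $\|T^\circ\|_{\rm op}\le2\|T\|_{\rm op}$.

**Lemma A.1** (after [18]). *Let $\Gamma$ be a symmetric matrix with zero diagonal and $\|\Gamma\|_{\rm op}\le1/2$. There is a symmetric random vector $s\in\{-1,1\}^n$ with $\mathbb Ess^\top=I_n+\Gamma$.*

*Proof.* Let $N_{ij}=\sin(\pi\Gamma_{ij}/2)$. The operator norm is submultiplicative for entrywise products. The power series of the sine therefore gives $\|N\|_{\rm op}\le\sinh(\pi/4)<1$, and $I_n+N$ is a correlation matrix. Let $s$ be the vector of signs of a $\mathcal N(0,I_n+N)$ vector. For $i\ne j$, $\mathbb Es_is_j=\frac2\pi\arcsin N_{ij}=\Gamma_{ij}$. ∎

*Proof of Theorem 3.2.* Put $\epsilon=\zeta/144$, and choose $c_0$ so that $30\,\ell^2\mathcal L(\Pi)\le\epsilon^5$. Let $a_1,\dots,a_n$ be the absolute values of i.i.d. standard Gaussian variables. Set
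$$D=\operatorname{diag}(a),\qquad E=D\Pi D.$$
We define the law of a sign vector $s$ given $a$, and let $P$ be the law of $(s_ia_i)_{i\le n}$. In Steps 1, 2 and 4, expectations are conditional on $a$.

For a symmetric random vector $m\in[-1,1]^n$, let $\mathsf Q[m]$ be the law of signs that, given $m$, are independent with means $m_i$. This law is symmetric, and it satisfies $(\mathbb Ess^\top)^\circ=(\mathbb Emm^\top)^\circ$.

**Step 1: signs that carry a signal.** Let $\theta^j\sim\mathcal N(0,\ell\,\Pi_j)$ be independent of $a$, and let $m^j_i=\tanh(a_i\theta^j_i)$. Put $T=\ell^{-1}\sum_j\mathbb E\,m^j(m^j)^\top$. Since $|\tanh x-x|\le|x|^3/3$ and $\sum_j(\Pi_j)_{ii}^3\le\Pi_{ii}^2$,
$$y:=\frac1\ell\sum_j\mathbb E|m^j-D\theta^j|^2\le\frac53\,\ell^2\sum_ia_i^6\,\Pi_{ii}^2 .$$
Moreover, $\ell^{-1}\sum_j\mathbb E(D\theta^j)(D\theta^j)^\top=E$. The Cauchy–Schwarz inequality gives
$$\|T-E\|_{\rm op}\le2\sqrt{\|E\|_{\rm op}\,y}+y.\tag{8}$$

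**Step 2: signs that compensate.** Let $u$ be uniform on $\{-1,1\}^n$. Define
$$m'=(1-\epsilon)u-\operatorname{clip}(Eu)\in[-1,1]^n,$$
where $\operatorname{clip}$ truncates each coordinate to $[-\epsilon,\epsilon]$. Put $T'=\mathbb E\,m'(m')^\top$ and $L=(1-\epsilon)I_n-E$.

We have $|x-\operatorname{clip}(x)|\le x^2/\epsilon$ and $\mathbb E(Eu)_i^4\le3\big((E^2)_{ii}\big)^2$. Since $E$ is positive semidefinite, $(E^2)_{ii}\le\|E\|_{\rm op}E_{ii}$. Therefore
$$z:=\mathbb E|m'-Lu|^2\le\frac{3\|E\|_{\rm op}^2}{\epsilon^2}\sum_iE_{ii}^2,\qquad\|T'-L^2\|_{\rm op}\le2\|L\|_{\rm op}\sqrt z+z.\tag{9}$$

**Step 3: a good set of absolute values.** Let $x$ be the Frobenius norm of $\Pi(D^2-I_n)\Pi$. Averaging over $a$, we get
$$\mathbb Ex^2=2\mathcal L(\Pi),\qquad\mathbb Ey\le25\,\ell^2\mathcal L(\Pi),\qquad\mathbb E\sum_iE_{ii}^2=3\mathcal L(\Pi).$$
By Markov's inequality, the event
$$\mathcal A=\Big\{x^2+y+\sum_iE_{ii}^2\le\epsilon^4\Big\}$$
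has probability at least $1-\epsilon$.

Work on $\mathcal A$. The nonzero eigenvalues of $E$ are those of $\Pi D^2\Pi$, so they are within $\epsilon^2$ of $1$. Hence $\|E\|_{\rm op}\le2$, $\|L\|_{\rm op}\le2$ and $\|E^2-E\|_{\rm op}\le2\epsilon^2$. Inequalities (8) and (9) give $\|T-E\|_{\rm op}\le4\epsilon$ and $\|T'-L^2\|_{\rm op}\le26\epsilon$. Also,
$$E+L^2-(1-\epsilon)^2I_n=(E^2-E)+2\epsilon E$$
has norm at most $6\epsilon$. Thus $\|T+T'-(1-\epsilon)^2I_n\|_{\rm op}\le36\epsilon$, and
$$\|(T+T')^\circ\|_{\rm op}\le72\epsilon=\zeta/2 .$$

**Step 4: exact three-wise independence.** On $\mathcal A$, let $\mathsf K$ be the law given by Lemma A.1 for $\Gamma=-(T+T')^\circ/\zeta$. Draw $s$ from the probability measure
$$\frac{\sum_j\mathsf Q[m^j]+\ell\,\mathsf Q[m']+\zeta\ell\,\mathsf K}{J+(1+\zeta)\ell}.\tag{10}$$
Outside $\mathcal A$, draw $s$ uniformly. These laws depend measurably on $a$.

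Under (10), $(\mathbb Ess^\top)^\circ$ is proportional to $T^\circ+(T')^\circ+\zeta\Gamma=0$. By symmetry, products of one or three signs also have mean zero. So, for every $a$, any three signs are uniform on $\{-1,1\}^3$. They are therefore independent of each other and of $a$. Hence $P\in\mathcal I_3$.

**Step 5: comparison with $\nu_j$.** Let $\widetilde\nu_j$ be the law of $(s_ia_i)_i$ when $s\sim\mathsf Q[m^j]$ for all $a$. By (10),
$$\int\varphi\,dP\ge\frac1{J+(1+\zeta)\ell}\sum_j\Big(\int\varphi\,d\widetilde\nu_j-\epsilon\Big).$$
It remains to show that the total variation distance between $\widetilde\nu_j$ and $\nu_j$ is at most $\epsilon$.

Fix $\theta^j=\theta$ and let $G\sim\mathcal N(0,I_n)$. Given $|\theta_i+G_i|=a_i$ for all $i$, the signs of the $\theta_i+G_i$ are independent with means $\tanh(a_i\theta_i)$. So only the laws of the absolute values differ.

The density of $|\theta_i+G_i|$ with respect to the law of $|G_i|$ is $e^{-\theta_i^2/2}\cosh(\theta_ia_i)$. Its second moment is $\cosh(\theta_i^2)\le e^{\theta_i^4/2}$. The Kullback–Leibler divergence between the two product laws is thus at most $\sum_i\theta_i^4/2$. By the inequalities of Pinsker and Jensen, the total variation distance is at most
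$$\Big(\frac14\,\mathbb E\sum_i(\theta^j_i)^4\Big)^{1/2}\le\Big(\frac34\,\ell^2\mathcal L(\Pi)\Big)^{1/2}\le\epsilon .$$
Since $2\epsilon\le\zeta$, (5) follows. ∎

## Appendix B. Proof of Theorem 4.1

For $\alpha\in(0,1]$, we have $\widehat\mu_i^\alpha e_i(t/2)^2\le\widehat\mu_i^\alpha e^{-t\widehat\mu_i}\le t^{-\alpha}$. Hence
$$\widehat\mu_i^\alpha e_i(t)^2\le t^{-\alpha},\qquad|e(t)g|_\alpha^2\le t^{-\alpha}\,b(t/2).\tag{11}$$

Write $a=\alpha\beta\in(1/2,1)$, $\tau=\tau_\alpha$, $\Delta=\gamma(\tau)Z-g$ and $O=n\mathcal O(f^*)/\sigma^2$. Let $k_0=M(O+1)$ for a large constant $M$. We must show that $\mathbb E|\Delta|^2\lesssim k_0+\log(2n)$.

If $k_0>n$, use $\Delta=\xi-e(\tau)Z$ and $Q_\alpha(\tau)\le\kappa_\alpha$. They give $\mathbb E|\Delta|^2\le4\kappa_\alpha/\widehat\mu_n^\alpha\lesssim n\le k_0$.

From now on, $k_0\le n$ and $t_0=k_0^\beta$. Choose $t'$ with $b(t')+\sum_i\gamma_i(t')^2\le O+1$. By (2) and the monotonicity of the variance, $t'\le t_0/2$ if $M$ is large. So $b(t/2)\le k_0/M$ for all $t\ge t_0$.

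**Deviation of $\tau$.** Let $t=k^\beta$ with $k_0\le k\le n$. By (2) and (11), for $M$ large,
$$\kappa_\alpha-\mathbb EQ_\alpha(t)=\sum_i\widehat\mu_i^\alpha(1-e_i(t)^2)-|e(t)g|_\alpha^2\asymp k^{1-a}.$$
Now $Q_\alpha(t)$ is a polynomial of degree two in $\varepsilon$. Its variance is therefore the same on all of $\mathcal I_4$, and we may compute it for i.i.d. errors:
$$\operatorname{Var}Q_\alpha(t)=2\sum_i\widehat\mu_i^{2\alpha}e_i(t)^4+4\sum_i\widehat\mu_i^{2\alpha}e_i(t)^4g_i^2\lesssim k^{1-2a}.$$
In the first sum, we used (11) for $i\le k$ and $2a>1$ for $i>k$. In the second, we used both parts of (11). Chebyshev's inequality and the last two displays yield
$$\mathbb P(\tau>k^\beta)\lesssim1/k,\qquad\mathbb E|Q_\alpha(t_0)-\kappa_\alpha|\lesssim k_0^{1-a}.\tag{12}$$

**Stochastic part.** The process $v(t)=|\gamma(t)\xi|^2$ is non-decreasing. For $1\le t\le\infty$, its mean and variance are $\lesssim\min\{t^{1/\beta},n\}$, again by four-wise independence.

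Let $k_m=2^mk_0$ and $t_m=k_m^\beta$ for $0\le m\le\overline m$, where $\overline m$ is the last index with $k_m\le n$. Set $t_{\overline m+1}=\infty$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[v(t_{m+1})\mathbb I\{\tau>t_m\}\big]\lesssim k_m\,\mathbb P(\tau>t_m)+\sqrt{k_m\,\mathbb P(\tau>t_m)}\lesssim1 .$$
Summing over $m$ and adding $\mathbb Ev(t_0)$ gives $\mathbb Ev(\tau)\lesssim k_0+\log(2n)$.

**Conclusion.** By (3), (2), (11) and (12),
$$\mathbb E|\Delta|_\alpha^2\le2\,\mathbb E|\gamma(t_0)Z-g|_\alpha^2+2\,\mathbb E|Q_\alpha(t_0)-\kappa_\alpha|\lesssim k_0^{1-a}.$$
For $i\le k_0$, we have $\widehat\mu_i^\alpha\gtrsim k_0^{-a}$. For $i>k_0$, we have $e_i(t_0)\gtrsim1$, so $\sum_{i>k_0}g_i^2\lesssim b(t_0)\le k_0$. Therefore
$$\mathbb E|\Delta|^2\lesssim k_0^a\,\mathbb E|\Delta|_\alpha^2+\sum_{i>k_0}g_i^2+\mathbb Ev(\tau)\lesssim k_0+\log(2n).\qquad∎$$

## Appendix C. Proofs of Theorems 4.2 and 4.3

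*Proof of Theorem 4.2.* Put $\tau=\overline\tau_\alpha$ and $d^2=\kappa_\alpha/\delta$. By Markov's inequality, $|\xi|_\alpha\le d$ with probability at least $1-\delta$. Work on this event and fix $t>0$.

Since $Q_\alpha(\tau)\le4d^2$, we have $|e(\tau)g|_\alpha\le3d$. Splitting the indices according to whether $t\widehat\mu_i\ge1$ gives
$$|e(\tau)g|^2\le9d^2t^\alpha+e^4b(t).$$
Next, $\gamma_i(\tau)^2\le(2\tau\widehat\mu_i)^\alpha$, so $|\gamma(\tau)\xi|^2\le(2\tau)^\alpha d^2$. If $\tau\le2t$, this is at most $4d^2t^\alpha$.

If $\tau>2t$, then $Q_\alpha(\tau)=4d^2$, and (11) gives
$$d^2\le|e(\tau)g|_\alpha^2\le\tau^{-\alpha}b(t).$$
So $|\gamma(\tau)\xi|^2\le2b(t)$ in this case. The claim follows from $|\gamma(\tau)Z-g|^2\le2|e(\tau)g|^2+2|\gamma(\tau)\xi|^2$ and $2e^4+4\le114$. ∎

*Proof of Theorem 4.3.* Let $\ell=C_1\Lambda_n$ and $k(s)=(c_1n/\ell)^{1/(\beta s+1)}$. Let $k_1<\dots<k_J$ be the powers of two in $[k(s_1),k(s_0)]$. Then $J\gtrsim\log n$ and $k_1\to\infty$. Each $k_j$ equals $k(s^{(j)})$ for some $s^{(j)}\in[s_0,s_1]$.

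Set $\Pi_j=\Pi_{\le2k_j}-\Pi_{\le k_j}$. Since $\beta s_0>1$,
$$\ell^2\mathcal L(\Pi)\lesssim\ell^2k(s_0)^2/n\to0 .$$
So Theorem 3.2 provides laws $P_n$, with $\zeta\to0$.

Suppose that $\Pi_j\theta=\theta$ and $|\theta|^2\le2\ell k_j$. With $s=s^{(j)}$,
$$\frac{\sigma^2}n\sum_i\widehat\mu_i^{-s}\langle\widehat u_i,\theta\rangle^2\le\frac{C\sigma^2\ell\,k_j^{\beta s+1}}{n}=C\sigma^2c_1 .$$
Choose $c_1\le1$ so that this is at most $R^2/4$. Let $F$ be the vector of values of a function in $\mathbb F(s_1,R/2)\subset\mathbb F(s,R/2)$. Then $F+\sigma\theta$ is the vector of values of a function in $\mathbb F(s,R)$.

For every $s\in[s_0,s_1]$,
$$\frac{\sigma^2\ell\,k(s)}{8n}\ge\frac{\sigma^2c_1}{8}\,\psi_s(\ell/n)\ge\frac{\sigma^2c_1\sqrt{C_1}}{8}\,\psi_s(\Lambda_n/n).$$
Choose $C_1\ge1$ with $\sigma^2c_1\sqrt{C_1}\ge8$. Then (7) implies the hypothesis of Lemma 3.3 with $p=p_n$. Since $k_1\ge k(s_1)$ and $\ell/J\lesssim\Lambda_n/\log n$, the lemma gives the result. ∎

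## Appendix D. Proof of Theorem 4.5

**Choice of $W$.** Consider the symmetric set
$$\mathcal E=\{Sh/\sigma:\ h\in\mathcal H,\ \|h\|>2\rho(\|h\|_{\mathcal H})\}.$$
The point mass at $0$ belongs to $\mathcal U$. So, on the data $Y=Sh$, the estimator is within $\rho(\|h\|_{\mathcal H})$ of $h$ with probability at least $1-\delta$. Consequently, on the data $Y=\sigma z$ with $z\in\mathcal E$, it satisfies $\|\widehat f\|>\rho(0)$ with probability at least $1-\delta$.

Let $z$ be a random vector with finitely many values in $\mathcal E$, and let $\lambda=\|\mathbb Ezz^\top\|_{\rm op}$. With probability $\min\{1,1/\lambda\}$, let $\varepsilon=\pm z$ with an independent uniform sign. Otherwise, let $\varepsilon=0$. This law belongs to $\mathcal U$. The hypothesis at $f^*=0$ gives $(1-\delta)\min\{1,1/\lambda\}\le\delta$. Since $\delta<1/2$, we obtain $\lambda\ge(1-\delta)/\delta$.

Apply the minimax theorem to $\operatorname{tr}(WM)$, where $W$ ranges over the compact convex set $\{W\succeq0,\ \operatorname{tr}W=1\}$ and $M$ over the convex hull of $\{zz^\top:z\in\mathcal E\}$. It yields a matrix $W$ with $|z|_W^2\ge(1-\delta)/\delta>1/(2\delta)$ on $\mathcal E$. If $\mathcal E$ is empty, any $W$ will do. With $d=\sigma/\sqrt\delta$, we have shown that
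$$|Sh|_W\le d/\sqrt2\quad\Longrightarrow\quad\|h\|\le2\rho(\|h\|_{\mathcal H}).\tag{13}$$

**The iterations.** By Markov's inequality, $|\sigma\varepsilon|_W\le d$ with probability at least $1-\delta$. Work on this event. Let $m<\tau_W$ and $r=Y-Sf_W^m$, so that $|r|_W>2d$. Since $\|S^*Wr\|_{\mathcal H}^2\le n|r|_W^2$,
$$\|f_W^{m+1}-f^*\|_{\mathcal H}^2-\|f_W^m-f^*\|_{\mathcal H}^2\le\frac{(\sigma\varepsilon-r)^\top Wr}{n}+\frac{|r|_W^2}{4n}\le-\frac{|r|_W^2}{4n}\le-\frac{d^2}{n}.$$
Therefore $\tau_W\le n\|f^*\|_{\mathcal H}^2/d^2$ and $\|f_W^{\tau_W}-f^*\|_{\mathcal H}\le\|f^*\|_{\mathcal H}$. Moreover, $|S(f_W^{\tau_W}-f^*)|_W\le3d$. Apply (13) to $h=(f_W^{\tau_W}-f^*)/(3\sqrt2)$ and note that $6\sqrt2<9$. ∎
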